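# Asymptotic stability of time-changed stochastic differential equations without a decrescent Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, and later Nane and Ni, stated a Lyapunov criterion for the stochastic asymptotic stability of Lipschitz equations driven by real time, an inverse subordinator and a time-changed Brownian motion. The criterion puts no upper bound on the Lyapunov function, although its proof uses one. We determine the strictly increasing subordinators for which it is true as stated. For scalar equations the answer is an integral test on the Lévy measure, slightly weaker than finite variance. In dimension two or more, the answer is that the hazard rate of long jumps must be bounded below. In particular, the criterion is false for every stable subordinator, even for a linear scalar equation. For stable subordinators we prove a substitute, in which the exceptional times have finite logarithmic measure, and show that it is optimal.

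## 1. Introduction

Lyapunov functions are the main tool for studying the stability of stochastic differential equations (SDEs) [6, 10]. The textbook criterion for asymptotic stability requires the function $V$ to be *decrescent*, that is, to tend to zero as $x\to0$ uniformly in time. Marachkov [11] removed this requirement for ordinary differential equations with bounded right-hand side. Mao's stochastic LaSalle theorem [9] does the same for Itô equations with linear growth. In both cases, every visit of the solution to a fixed distance from the origin uses up a definite amount of $V$.

Kobayashi [7] developed the stochastic calculus for equations of the form
$$dX(t)=\rho(t,E_t,X(t))\,dt+f(t,E_t,X(t))\,dE_t+g(t,E_t,X(t))\,dB_{E_t},\qquad X(0)=x_0,\tag{1.1}$$
where $E$ is the inverse of a subordinator $U$. Wu [16] studied their stability in the scalar case with $U$ stable. The method uses two operators, $L_1$ for the $dt$ part and $L_2$ for the $dE_t$ part. Theorems 3.2 and 3.3 of [16] assert asymptotic stability when $V$ is positive definite, both $L_iV$ are nonpositive, and one of them is negative definite. Nane and Ni [12, Theorems 3.5 and 3.6] stated the same criteria for general subordinators, with an optional Poisson noise. Later work treats path stability [13] and functional equations with switching [17].

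These criteria do not assume that $V$ is decrescent. Their proofs, however, infer $\sup_{t_1,t_2,|x|\le\alpha}V\to0$ as $\alpha\to0$ from $V(t_1,t_2,0)=0$, and this inference is not valid. The classical results above suggest that the gap is harmless. In this paper we show that this depends on both the clock and the dimension.

Let $\nu\neq0$ be the Lévy measure of $U$, and put
$$\bar\nu(R)=\nu((R,\infty)),\qquad \sigma^2(R)=\int (u\wedge R)^2\,\nu(du),\qquad q(R)=\frac{R^2\bar\nu(R)}{\sigma^2(R)}\in[0,1].$$
For continuous, globally Lipschitz coefficients we prove the following about the criterion of [16, Theorem 3.2].

1. It holds for all scalar equations if and only if
$$\int_1^\infty\frac{q(R)}{\log(e/q(R))}\,\frac{dR}{R}<\infty,\tag{I}$$
where the integrand is $0$ when $q=0$. If (I) fails, there is a linear counterexample (Theorem 3.1).
2. It holds for all equations in $\mathbf R^d$, $d\ge2$, if and only if there are $\ell,p>0$ such that
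$$\nu([a,a+\ell])\ge p\,\nu([a,\infty))\quad\text{for all }a\ge1\tag{H}$$
(Theorem 3.2).
3. If $U$ is stable, a solution that remains in a closed ball inside the domain of $V$ leaves any given neighbourhood of the origin only on a set of times of finite measure $dt/t$. The weight $1/t$ is optimal (Theorem 3.3).

Since $q=d\log\sigma/d\log R$, the variance of $U_1$ is finite exactly when $\int_1^\infty q\,dR/R<\infty$. Thus (I) is slightly weaker than finite variance, whereas (H) forces exponential tails. The counterexamples also satisfy the hypotheses of the global criteria in [12, 16]. Applications with a decrescent $V$ are unaffected (Lemma 2.1).

The obstruction is that a solution can make a whole excursion while $E$ is flat, at no cost in $V$. In dimension one, monotonicity reduces this to a question about $U$ alone. Can $U$ jump over a space-time set infinitely often while its distance from the set tends to infinity? We answer it with a Hardy inequality on Poisson space.

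The proof of that inequality uses the ground state substitution, as in [3]. We also use the variance bound of [5] and exponential estimates of Fuk–Nagaev type [4]. Comparisons of single jumps with Gaussian fluctuations, like the one behind (I), occur in laws of the iterated logarithm without variance [2, 15]. We know of no earlier treatment of the question for (1.1).

## 2. Time-changed stochastic differential equations

Throughout, $U$ is a strictly increasing subordinator with drift $b\geq0$ and Lévy measure $\nu\ne0$. Its inverse is $E_t=\inf\{s:U_s>t\}$, and $B$ is an independent standard Brownian motion. Every time $t$ lies in $[U_{s-},U_s]$ for $s=E_t$, and the jumps of $U$ are the flat periods of $E$. Constants $C$ may depend on $\nu$ and change from line to line.

**Assumption 2.1.** The functions $\rho,f,g:\mathbf R_+^2\times\mathbf R^d\to\mathbf R^d$ are continuous, vanish at $x=0$, and are Lipschitz in $x$ with a constant $L$.

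For $V\in C^{1,1,2}$ put
$$L_1V=V_{t_1}+V_x\cdot\rho,\qquad L_2V=V_{t_2}+V_x\cdot f+\tfrac12 g^{\mathsf T}V_{xx}g .$$
The following are the hypotheses of [16, Theorem 3.2].

**Assumption 2.2.** For some $0<h\le\infty$ there is $V\in C^{1,1,2}(\mathbf R_+^2\times\{|x|<h\})$ such that:

1. $V(t_1,t_2,0)=0$ and $V\ge\mu(|x|)$, where $\mu$ is nondecreasing and positive on $(0,h)$;
2. for each $\alpha\in(0,h)$ there are $\gamma_1(\alpha),\gamma_2(\alpha)\ge0$, not both zero, with $L_iV\le-\gamma_i(\alpha)$ for $\alpha<|x|<h$ and $i=1,2$.

**Definition 2.1.** The trivial solution is *stochastically stable* if $\sup_t|X(t)|\to0$ in probability as $x_0\to0$. It is *stochastically asymptotically stable* if, in addition, $\mathbb P(X(t)\to0)\to1$ as $x_0\to0$. It is *globally* so if this probability equals $1$ for every $x_0$. We call $U$ *admissible in dimension $d$* if Assumptions 2.1 and 2.2 imply stochastic asymptotic stability for every equation (1.1) in $\mathbf R^d$.

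Equation (1.1) has a unique continuous solution, and the time-changed Itô and change-of-variable formulas apply [7]. A nonzero solution never vanishes, and the differential of $\log|X|$ has bounded coefficients. In dimension one, solutions preserve the order of their initial values.

Let $(\mathcal H_s)$ be the usual filtration of $(U,B)$, and put $\xi_s=X(U_s)$. Then $(s,U_s,\xi_s)$ is a strong Markov process. On a flat period, $X(U_{s-}+u)=y_s(u)$, where $y_s$ is the predictable function defined by
$$y_s'(u)=\rho(U_{s-}+u,s,y_s(u)),\qquad y_s(0)=\xi_{s-}.$$
Over an interval of length $u$, $|y_s|$ changes by a factor of at most $e^{Lu}$.

We use two standard facts about the jumps of $U$ [1, 8].

- *Compensation.* Let $G(s,u)\geq0$ be predictable and vanish for $u<1$. Almost surely, $\iint G\,\nu(du)\,ds<\infty$ implies $\sum_sG(s,\Delta U_s)<\infty$. The converse holds if $G\le1$.
- *Mecke's formula.* For $\psi$ bounded and $k\in L^1(\nu)$,
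$$\mathbb E\Big[\psi(U_s)\sum_{v\le s}k(\Delta U_v)\Big]=s\int k(u)\,\mathbb E\psi(U_s+u)\,\nu(du).$$

Fix $h_0\in(0,h)$ and let $|x_0|<h_0$. Write $m=\mu(h_0)$, $V_0=V(0,0,x_0)$ and $\Omega_0=\{|X(t)|<h_0\text{ for all }t\}$.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, $\mathbb P(\Omega_0)\ge1-V_0/m$, so the trivial solution is stochastically stable. Almost surely on $\Omega_0$, we have $\xi_s\to0$ and*
$$\int_0^\infty\nu\big(\{u\ge1:|y_s(u)|\ge\alpha\}\big)\,ds<\infty\quad\text{for all }\alpha>0.\tag{2.1}$$
*If $V$ is decrescent, or if $\gamma_1(\alpha)>0$ for arbitrarily small $\alpha$, then $X(t)\to0$ a.s. on $\Omega_0$.*

*Proof.* Up to the exit time from the ball of radius $h_0$,
$$V(t,E_t,X(t))+\int_0^t(-L_1V)\,du+\int_0^t(-L_2V)\,dE_u$$
is a nonnegative local martingale. This gives the bound on $\mathbb P(\Omega_0)$, as in [16, Theorem 3.1].

One of $\gamma_1,\gamma_2$ is positive for arbitrarily small $\alpha$. Hence, on $\Omega_0$, the sets $\{t:|X(t)|>\alpha\}$ all have finite measure for $dt$ or for $dE_t$, respectively.

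There is $c>0$ such that, at any finite stopping time $S$ and with conditional probability at least $1/2$,
$$U_{S+1}-U_S\ge c\quad\text{and}\quad|X|\ge c|\xi_S|\text{ on }[U_S,U_{S+1}].$$
Apply this at successive times, at least one unit apart, at which $|\xi|\geq\alpha$. By the conditional Borel–Cantelli lemma, $\xi_s\to0$ on $\Omega_0$. Since $\xi_s=y_s(\Delta U_s)$, compensation gives (2.1).

On $\Omega_0$, the Lipschitz bound on flat periods now shows that
$$|X(t)|\ge\alpha\text{ with $t$ large}\quad\Longrightarrow\quad U_{s-}+1\le t\le U_s-1,\quad s=E_t.\tag{2.2}$$
In that case $|X|\ge\alpha e^{-L}$ on $[t,t+1]$, which proves the claim about $\gamma_1$. The claim about decrescent $V$ follows from $\mu(|X(t)|)\le V(U_{s-},s,\xi_{s-})$. ∎

## 3. Stability of equations driven by a time-changed Brownian motion

We first study the subordinator alone, and then turn to the three stability theorems. For $R=2^j$ put $q_j=q(R)$ and
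$$Q_j=\frac{\int(u\wedge R)^3\nu(du)}{R\,\sigma^2(R)}\in[q_j,1],\qquad K_j=\log\frac1{Q_j},\qquad n_j=\frac{R^2}{\sigma^2(R)K_j}.$$
Only large $j$ will matter. Also let
$$M^y_s=\sum_{v\le s}\Delta U_v\mathbf 1_{\{\Delta U_v\le y\}}-s\int_{(0,y]}u\,\nu(du).$$

**Lemma 3.1.** *Condition (I) implies $q(R)\to0$. Whenever $q(R)\to0$, the following hold.*

(a) *$K_j\to\infty$ and $n_{j+1}/n_j\to4$.*

(b) *If (I) holds, then $\sum Q_j/K_j<\infty$. If (I) fails, there is a set $\mathcal J$ of indices on which $Q_j\le Cq_j$ and $\sum_{\mathcal J}q_j/K_j=\infty$.*

(c) *For $0<y\le R=2^j$ and $0\le\theta\le K_j/y$,*
$$\mathbb P\Big(\sup_{v\le s}M_v^y\ge x\Big)\le\exp\big(-\theta x+s\theta^2\sigma^2(R)R/y\big).$$

*Proof.* Let $\Psi(x)=x/\log(e/x)$. It is increasing, it preserves comparability, and $\Psi(\lambda x)\le\lambda\Psi(x)$ for $\lambda\le1$. Since $q(R)/R^2$ is nonincreasing, $q_{j+1}/4\le q\le4q_j$ on $[2^j,2^{j+1}]$. So (I) is equivalent to $\sum\Psi(q_j)<\infty$, and it implies $q\to0$.

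Put $q_j^*=\max_{0\le i\le j}2^{(i-j)/2}q_i$. Since $\int(u\wedge R)^3\nu(du)=3\int_0^Rq\sigma^2\,du$,
$$Q_j\le3\cdot2^{-j}\int_0^{2^j}q(u)\,du\le C\max(2^{-j},q_j^*).\tag{3.1}$$
Thus $K_j\to\infty$ when $q\to0$. Moreover $|K_{j+1}-K_j|\le\log8$ and $\sigma(2R)/\sigma(R)\to1$. This proves (a).

Let $\mathcal J=\{j:q_j^*=q_j\}$. The maximum defining $q_j^*$ is attained at an index in $\mathcal J$, so
$$\sum_j\Psi(q_j)\le\sum_j\Psi(q_j^*)\le C\sum_{i\in\mathcal J}\Psi(q_i).$$
With (3.1), this gives the first part of (b). If (I) fails, then $q_0>0$ and $q_j^*\ge2^{-j/2}q_0$. Hence $Q_j\le Cq_j$ on $\mathcal J$. Since $q_j/K_j\ge\Psi(q_j)$, the second part follows.

For $u\le y$ we have $e^{\theta u}\le1+e^{K_j}u/y$. Therefore $\int_{(0,y]}u^2e^{\theta u}\nu(du)\le2\sigma^2(R)R/y$. The bound $e^z-1-z\le z^2e^z/2$ and Doob's inequality give (c). ∎

The next lemma is the Hardy inequality. It is uniform over the set $O$.

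**Lemma 3.2.** *Assume (I). There are constants $r\geq1$, $s_0$, $C$ and an integrable function $\varepsilon$ on $[s_0,\infty)$ with the following property. Let $O\subset\mathbf R_+$ be open, let $D(t)=\inf\{u\ge0:t+u\in O\}$, and let $F:\mathbf R_+\to[0,1]$ be a Borel function vanishing on $\{D<r\}$. Then, for $s\ge s_0$,*
$$\mathbb E\big[F(U_s)^2\,\nu([D(U_s),\infty))\big]\le C\,\mathcal E_s(F)+\varepsilon(s),$$
*where $\mathcal E_s(F)=\mathbb E\int(F(U_s+u)-F(U_s))^2\nu(du)$.*

*Proof.* Choose $r\ge1$ with $q\le1/112$ on $[r,\infty)$. There $x^{-1/4}\sigma^2(x)$ is nonincreasing, and integration by parts gives
$$\int_{(x,\infty)}u^{3/2}\nu(du)\le\tfrac1{16}x^{-1/2}\sigma^2(x),\qquad x\ge r.\tag{3.2}$$
For large $j$ and $2^{13}n_j\le s<2^{13}n_{j+1}$, put $R=2^j$, $K=K_j$ and $\theta=K/R$.

*Step 1: a test function.* Define $\phi$ by $\phi(0)=1$ and
$$\phi'(x)=x^{-1/2}\int_{(0,R]}u^{3/2}e^{\theta(u-x)-x/u}\,\nu(du).$$
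Then $\phi$ is bounded, increasing and concave, $\phi'$ is convex, and $\phi'/\phi\le1/x$. Differentiating gives
$$|\phi''(x)|\ge\Big(\theta+\frac1{2x}\Big)\phi'(x)\ge\frac1{2e}\,\nu([x,R]).\tag{3.3}$$
For $u\le R$ we have $e^{\theta u}\le5+e^K(u/R)^{3/2}$. Also $\int_0^xy^{-1/2}e^{-y/u}dy\le2(u\wedge x)^{1/2}$. With (3.2), these give, for $r\le x\le R$,
$$\phi(x)\le1+10\int u^{3/2}(u\wedge x)^{1/2}\nu(du)+2(x/R)^{1/2}\sigma^2(R)\le C\sigma^2(x).\tag{3.4}$$

*Step 2: ground state substitution.* In $\mathcal E_s(F)$ keep only the jumps $u\le R\wedge D(U_s)$. For these, $D(U_s+u)=D(U_s)-u$. Apply
$$(a_1-a_2)^2\ge a_1^2(1-\phi_2/\phi_1)+a_2^2(1-\phi_1/\phi_2),$$
where $a_1,a_2$ are the values of $F$, and $\phi_1,\phi_2$ those of $\phi\circ D$, at $U_s$ and $U_s+u$. If $D=\infty$, read $\phi(\infty)=\sup\phi$ and $\phi'(\infty)=\phi''(\infty)=0$.

For the first term use
$$\phi(D)-\phi(D-u)\ge u\phi'(D)+\tfrac12u^2|\phi''(D)|.$$
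By concavity, the second term is at least $-uG(U_s+u)$, where $G=F^2\phi'(D)/\phi(D)\in[0,1/r]$. Mecke's formula gives
$$\mathbb E\int_{(0,R]}uG(U_s+u)\,\nu(du)=\mathbb E\Big[G(U_s)\Big(\int_{(0,R]}u\,\nu(du)+\frac{M^R_s}s\Big)\Big].$$
From now on evaluate $F$ and $D$ at $U_s$, and put $\Sigma=\sigma^2(D\wedge R)$. When $D\geq r$, we have $\int_{(0,D\wedge R]}u^2\nu(du)\ge\frac34\Sigma$. Hence
$$\mathcal E_s(F)\ge\mathbb E\Big[\frac{F^2}{\phi(D)}\Big(\frac38|\phi''(D)|\Sigma-\phi'(D)\int_{(D,R]}u\,\nu(du)-\phi'(D)\frac{M_s^R}{s}\Big)\Big].$$
Split the positive term into three equal parts. By (3.2) and (3.3), the first part dominates the term with the integral. By (3.3) and (3.4), the second part, divided by $\phi(D)$, is at least $C^{-1}\nu([D,R])$. The third is set against the martingale term.

*Step 3: the martingale term.* For large $j$,
$$\sigma^2(R)-\sigma^2(1/\theta)\le\theta\int(u\wedge R)^3\nu(du)=Ke^{-K}\sigma^2(R)\le\tfrac12\sigma^2(R).$$
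Put $w=\max(1,1/(\theta D))$ and $Y=M_s^R/(s\theta\sigma^2(R))$. For $D\geq r$ we have $\Sigma\ge\frac12w^{-1/2}\sigma^2(R)$ and $|\phi''(D)|\ge\frac12\theta w\phi'(D)$. So the martingale term can exceed the third part only if $Y\ge w^{1/2}/32$. In that case its contribution is at most
$$\frac{M_s^R}{sD}\le\theta^2\sigma^2(R)\,wY\le2^{10}\frac K{n_j}Y^3 .$$
Let $N=s\theta^2\sigma^2(R)\ge2^{13}K$. Lemma 3.1(c), with $y=R$ and parameter $\theta/64$, gives $\mathbb P(Y\ge z)\le e^{-Nz/128}$ for $z\ge1/32$. Thus
$$\mathbb E[Y^3;\,Y\ge1/32]\le Ce^{-2K}=CQ_j^2.$$
The inequality of the lemma therefore holds with $\varepsilon(s)=CK_jQ_j^2/n_j+\bar\nu(2^j)$. Since $n_j\bar\nu(2^j)=q_j/K_j$, the integral of $\varepsilon$ over the $j$th block is at most $CQ_j/K_j$. This is summable by Lemma 3.1(b). ∎

For $A\subset\mathbf R_+^2$ write $A_s=\{t:(t,s)\in A\}$.

**Lemma 3.3.** *Assume (I), and let $A$ be open in $\mathbf R_+^2$. Let $\Gamma$ be the event that, for every $\ell>0$, $A_s\cap[U_s-\ell,U_s]=\emptyset$ for all large $s$. Almost surely on $\Gamma$, only finitely many $s$ satisfy both $\Delta U_s\ge1$ and $A_{s+1}\cap[U_{s-},U_s]\ne\emptyset$.*

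*Proof.* Take $r$ from Lemma 3.2. As $\nu\ne0$, there is $\ell$ with $p=\mathbb P(r\le U_1\le\ell)>0$. Define
$$\pi_s(t)=\mathbb P\big(A_{s+v}\cap[t+U_v-\ell,\,t+U_v]=\emptyset\text{ for all }v\ge0\big),\qquad\bar\pi_s(t)=\mathbb E\pi_{s+1}(t+U_1).$$
These functions are jointly Borel, since $A$ is open and $U$ is right-continuous. They satisfy $\pi_s\le\bar\pi_s$.

Let $D_s(t)=\inf\{u\ge0:t+u\in A_{s+1}\}$. If $D_s(t)<r$ and $U_1\in[r,\ell]$, then $\pi_{s+1}(t+U_1)=0$. Hence $F_s=(\bar\pi_s-1+p)^+$ vanishes on $\{D_s<r\}$.

For bounded $\psi$, Mecke's formula gives
$$\operatorname{Cov}\Big(\psi(U_1),\sum_{v\le1}k(\Delta U_v)\Big)=\int k(u)\big(\mathbb E\psi(U_1+u)-\mathbb E\psi(U_1)\big)\nu(du),$$
and the sum has variance $\int k^2d\nu$. The Cauchy–Schwarz inequality then gives the bound of [5],
$$\int\big(\mathbb E\psi(U_1+u)-\mathbb E\psi(U_1)\big)^2\nu(du)\le\operatorname{Var}\psi(U_1).$$
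Take $\psi=\pi_{s+1}(t+\cdot)$ and average over $t$ with the law of $U_s$. This yields
$$\mathcal E_s(F_s)\le\mathcal E_s(\bar\pi_s)\le\mathbb E\pi_{s+1}(U_{s+1})^2-\mathbb E\pi_s(U_s)^2.$$
The right side telescopes, so $\int_0^\infty\mathcal E_s(F_s)\,ds\le1$. By Lemma 3.2,
$$\int_{s_0}^\infty F_s(U_s)^2\,\nu([D_s(U_s),\infty))\,ds<\infty\quad\text{a.s.}$$

Let $\Gamma_k$ be the event that $A_v\cap[U_v-\ell,U_v]=\emptyset$ for all $v\ge k$. For $s\geq k$ we have $\bar\pi_s(U_s)\ge\mathbb P(\Gamma_k\mid\mathcal H_s)$ a.s., and the right side tends to $\mathbf 1_{\Gamma_k}$. So on $\Gamma\subset\bigcup_k\Gamma_k$ we have $F_s(U_s)\ge p/2$ for almost every large $s$. It follows that $\int_0^\infty\nu([1\vee D_s(U_{s-}),\infty))\,ds<\infty$ on $\Gamma$. Compensation completes the proof. ∎

When (I) fails, such jumps over a set do occur.

**Lemma 3.4.** *If (I) fails, there is a smooth $\Phi:\mathbf R_+^2\to(-\infty,0]$ with bounded gradient such that, almost surely,*
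$$\int_0^\infty e^{2\Phi(U_s,s)}ds<\infty\tag{3.5}$$
*and $\limsup_{t\to\infty}\Phi(t,E_t)\ge-1$.*

*Proof.* Given $R\geq1$ and $N>0$, put
$$\kappa=b+\int_{(0,R]}u\,\nu(du),\quad W_s=U_s-\kappa s,\quad\tau=\frac{N\sigma^2(R)}{R^2},\quad c=N\bar\nu(R)=\tau q(R).$$
Separating the jumps larger than $R$ and using Kolmogorov's inequality gives
$$\mathbb P\Big(\sup_{s\le2N}|W_s|\ge\lambda R\Big)\le2\tau/\lambda^2,\qquad0<\lambda\le1.\tag{3.6}$$

*Step 1: scales.* We find $R_k\to\infty$ and $N_k\geq2N_{k-1}$ for which
$$\tau_k\to0,\qquad\sum c_k=\infty,\qquad\mathbb P\Big(\sup_{s\le2N_k}W_s\ge R_k/4\Big)\le Cc_k.\tag{3.7}$$
Note that $\sigma(R)/R\to0$ always. If $\limsup q>0$, take rapidly increasing $R_k$ with $\inf q(R_k)>0$, and take $\tau_k=1/k$. Then (3.6) gives (3.7).

If $q\to0$, take $R=2^j$ and $N=2^{-11}n_j$ for large $j\in\mathcal J$. Then $\tau=2^{-11}/K_j$ and $c=2^{-11}q_j/K_j$, so the first two conditions hold. A jump larger than $R/8$ occurs by time $2N$ with probability at most $2^{10}\tau Q_j\le Cc$. Without such a jump, $W\le M^{R/8}$. Lemma 3.1(c), with $y=R/8$ and $\theta=8K_j/R$, bounds the remaining probability by $Q_j^{3/2}\le Cc$.

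*Step 2: a line that is rarely approached.* Drop the index $k$. Put $\ell=(R/\sigma(R))^{1/2}$ and $w=(1+\kappa)\ell$. Then $\ell\ge N^{1/4}$ for large $k$. By Cauchy–Schwarz, $\kappa\le C\sigma(R)$, so $w/R\to0$.

For $z\in[R/3,2R/3]$, let $G(z)$ be the event that $|W_s-z|\le w$ for some $s\le2N$. For large $k$, this requires $W$ to enter $[R/4,\infty)$ by time $2N$. Apply the strong Markov property at the entrance time, and then (3.6). The average of $\mathbb P(G(z))$ over $z$ is at most
$$Cc\,\big(2\tau/\lambda^2+6\lambda+6w/R\big).$$
With $\lambda=\tau^{1/3}$ this is $o(c)$. Choose $z_k$ such that $G_k=G(z_k)$ has probability $o(c_k)$.

*Step 3: the line is often jumped over.* Let $J_k$ be the event that a jump larger than $R_k$ occurs in $(N_k/2,N_k]$. These events are independent, and $\mathbb P(J_k)\sim c_k/2$. Let $J_k'$ be the event that such a jump occurs at a time $s$ with $|W_{s-}|\ge R_k/4$. The compensation formula and (3.6) give $\mathbb P(J_k')\le32\tau_kc_k$. On $J_k\setminus J_k'$, the path $(t,E_t)$ meets the segment
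$$A^k=\{(\kappa_ks+z_k,\,s):N_k/2\le s\le N_k\}.$$

Choose successive finite blocks of indices. On the $n$th block require $\sum c_k\in[1,2]$ and $\mathbb P(G_k\cup J_k')\le2^{-n}c_k$. Retain only these indices, and let $A$ be the union of their segments. By the Borel–Cantelli lemmas, almost surely $(t,E_t)\in A$ at arbitrarily large times, and only finitely many retained $G_k$ occur.

Outside $G_k$, the distance from $(U_s,s)$ to $A^k$ is at least $\ell_k$ for $s\le2N_k$. It is at least $s-N_k$ afterwards. Hence
$$\int_0^\infty e^{-2\operatorname{dist}((U_s,s),A^k)}ds\le2N_ke^{-2N_k^{1/4}}+e^{-2N_k}.$$
These bounds are summable, and each of the finitely many remaining integrals is finite. Take for $\Phi$ the mollification of $-\operatorname{dist}(\cdot,A)$ at radius one. ∎

The following equation turns such a function into a counterexample.

**Lemma 3.5.** *Let $\Phi\le0$ be smooth, with bounded gradient, and satisfy (3.5) a.s. Consider the scalar equation*
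$$dX=\Phi_{t_1}X\,dt+(\Phi_{t_2}-e^{2\Phi})X\,dE_t+e^{\Phi}X\,dB_{E_t},\tag{3.8}$$
*with coefficients evaluated at $(t,E_t)$. The function $V=x^2e^{-2\Phi}$ satisfies*
$$V\ge x^2,\qquad L_1V=0,\qquad L_2V=-x^2.$$
*For every $x_0\ne0$, $X(t)e^{-\Phi(t,E_t)}$ converges a.s. to a finite nonzero limit.*

*Proof.* The statements about $V$ follow by differentiation. Itô's formula gives
$$X(t)e^{-\Phi(t,E_t)}=x_0e^{-\Phi(0,0)}\exp\Big(-\frac32\int_0^{E_t}e^{2\Phi(U_s,s)}ds+\int_0^{E_t}e^{\Phi(U_{s-},s)}dB_s\Big).$$
Both integrals converge by (3.5). ∎

We can now settle the scalar case.

**Theorem 3.1.** *$U$ is admissible in dimension one if and only if (I) holds.*

*If (I) holds, Assumptions 2.1 and 2.2 with $h=\infty$ and $\mu(\infty)=\infty$ give global stochastic asymptotic stability. If (I) fails, some linear equation satisfies these stronger assumptions and has $\mathbb P(X(t)\to0)=0$ for every $x_0\neq0$.*

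*Proof.* Lemmas 3.4 and 3.5 give the counterexample. Now assume (I). By Lemma 2.1 we may suppose that $\gamma_2(\alpha)>0$ for all $\alpha$. By reflection we may suppose that $x_0>0$. For $x\geq0$ define
$$\widetilde V(t,s,x)=m\wedge\min\{V(t,s,y):x\wedge h_0\le y\le h_0\}.$$
This function is continuous, bounded and nondecreasing in $x$.

Suppose $\widetilde V(t,s,x)<m$, and let $y\in[x,h_0)$ attain the minimum. The solution from $y$ dominates the solution from $x$, and $V\ge m$ when it reaches $h_0$. So $\widetilde V$ along the solution from $x$ is at most $V$ along the solution from $y$ stopped at $h_0$. This has two consequences:

- $\widetilde V(U_s,s,\xi_s)$ is a supermartingale, with a limit $Z$ satisfying $\mathbb EZ\le V_0$;
- for fixed $s$, $\widetilde V$ is nonincreasing along solutions of $x'=\rho(t,s,x)$.

Next we show that for each $\alpha>0$ there are $c,\alpha'>0$ such that
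$$x\ge\alpha,\quad\widetilde V(t,s,x)\le m/2\quad\Longrightarrow\quad\widetilde V(t,s+1,\alpha')\le\widetilde V(t,s,x)-c.\tag{3.9}$$
Freeze $t$, start from the minimizing point $y$, and solve
$$dY_u=f(t,s+u,Y_u)\,du+g(t,s+u,Y_u)\,dB_u,\qquad0\le u\le1.$$
Let $V^*$ be the value of $V(t,s+u,Y_u)$ stopped at time $1$ or when $Y$ reaches $h_0$. Since $L_2V\le0$, the probability of reaching $h_0$ is at most $1/2$.

The coefficients of $\log Y$ are bounded. So there is $\alpha_1>0$, depending only on $\alpha$ and $L$, with $\mathbb P(\min Y>\alpha_1)\ge3/4$. Itô's formula gives $\mathbb EV^*\le\widetilde V(t,s,x)-2c$, where $c=\gamma_2(\alpha_1)/8$. Choose $\alpha'$ so that $\mathbb P(\min Y<\alpha')\le c/m$, uniformly in $t,s$ and $y\geq\alpha$. Outside this event, $V^*\ge\widetilde V(t,s+1,\alpha')$. This proves (3.9).

For rational $v$, consider the open set and the event
$$A=\{(t,s):\widetilde V(t,s,\alpha')<v\},\qquad\Omega_v=\Omega_0\cap\{v<Z<\min(v+c,m/2)\}.$$
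Suppose $t\in A_s\cap[U_s-\ell,U_s]$. Following the ordinary equation from $\alpha'$ gives $\widetilde V(U_s,s,\alpha'e^{-L\ell})<v$. On $\Omega_v$ this is impossible for large $s$, because $\xi_s\to0$ and $Z>v$. So the event $\Gamma$ of Lemma 3.3 holds on $\Omega_v$.

On $\Omega_v$, suppose that $X(t)\ge\alpha$ at a large time $t$, and let $s=E_t$. Then $\Delta U_s\ge1$ by (2.2), and
$$\widetilde V(t,s,X(t))\le\widetilde V(U_{s-},s,\xi_{s-})<\min(v+c,m/2).$$
By (3.9), $t\in A_{s+1}\cap[U_{s-},U_s]$. Lemma 3.3 allows only finitely many such $s$.

The events $\Omega_v$ cover $\Omega_0\cap\{Z<m/2\}$, and $\alpha$ is arbitrary. Therefore
$$\mathbb P(X(t)\to0)\ge1-3V_0/m.$$
Let $x_0\to0$ for the local statement, and $h_0\to\infty$ for the global one. ∎

In the plane, the direction of the solution can record the length of a flat period. This leads to a much more restrictive condition.

**Theorem 3.2.** *For $d\ge2$, $U$ is admissible in dimension $d$ if and only if (H) holds.*

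*If (H) holds, Assumptions 2.1 and 2.2 with $h=\infty$ and $\mu(\infty)=\infty$ give global stochastic asymptotic stability. If (H) fails, there is a counterexample with $h=\infty$ and $V\ge|x|^2$.*

*Proof.* Assume (H), and let $a_s=\inf\{u\ge1:|y_s(u)|\ge\alpha\}$. If $a_s<\infty$, then $|y_s|\ge\alpha e^{-L\ell}$ on $[a_s,a_s+\ell]$. By (2.1) and (H), $\int_0^\infty\nu([a_s,\infty))\,ds<\infty$ on $\Omega_0$. So only finitely many jumps satisfy $\Delta U_s\ge a_s$. By (2.2), $X(t)\to0$ on $\Omega_0$. This proves both positive statements.

Now suppose that (H) fails, and first take $d=2$.

*The equation.* Let $P(s)=\operatorname{diag}(\lambda(s),1)$, where $\lambda$ is smooth, $\lambda\geq2$ and $0\le\lambda'\le2$. Let $J$ be rotation by $\pi/2$. Write $w=P(E_t)X=|w|(\cos\vartheta,\sin\vartheta)$, and define $X$ by
$$dw=\frac{\chi}{\lambda}|\sin\vartheta|\,Jw\,dt-\Big(\frac{\zeta}{\lambda}\sin\big(2(\vartheta-\delta)\big)Jw+\omega(|X|)w\Big)dE_t .$$
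Here $\lambda$ and the continuous functions $\chi,\zeta,\delta:\mathbf R_+\to[0,1]$ are evaluated at $E_t$. The function $\omega$ is nondecreasing, Lipschitz, positive on $(0,\infty)$ and eventually constant.

The maps $w\mapsto|\sin\vartheta|Jw$ and $w\mapsto\sin(2(\vartheta-\delta))Jw$ are Lipschitz with an absolute constant. Conjugation by $P$ multiplies this constant by at most $\lambda$. So the equation for $X$ satisfies Assumption 2.1. For $V=|P(t_2)x|^2$,
$$V\geq|x|^2,\qquad L_1V=0,\qquad L_2V=-2\omega(|x|)V,$$
so Assumption 2.2 holds too. The motion of $\vartheta$ depends on neither $|w|$ nor $\omega$. Start it at $0$ and consider it modulo $\pi$.

*The schedule.* Divide the $s$-axis into stages $k=2,3,\dots$, separated by pauses of length one in which $\chi=\zeta=0$. In stage $k$, both $\lambda=k$ and $\delta$ are constant. For $\vartheta\in(0,\pi)$ put $z=k\log\tan(\vartheta/2)$. Then $|\sin\vartheta|=1/\cosh(z/k)$, and $dz=\chi\,dt$ wherever $\zeta=0$.

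Let $r=k^2$ and $\eta=4^{-k-1}$. Because (H) fails, there is $a\ge1$ such that, with $a'=a+2r+4$,
$$\nu([a,a'])<\eta\,\bar\nu(a').$$
Let $\delta$ be the angle with $z=-a-r-1$. The stage consists of repeated trials, each a reset followed by a test.

In a *reset*, $\chi=0$. We take $\int\zeta\,ds$ so large that every angle with $|\sin\vartheta|\le1/2$ moves monotonically towards $\delta$ and ends with $z\in[-a-r-2,-a-r]$.

A *test* has length $\epsilon$ and $\zeta=0$. Let $\widetilde U$ be the increment of $U$ since the test began. Call the test *successful* if it contains a jump larger than $a'$, an event of probability $p=1-e^{-\epsilon\bar\nu(a')}$. Call it *spoiled* if $\widetilde U$ visits $[a,a'-1]$ or if $\int(1-\chi)\,d\widetilde U>1$.

By the strong Markov property, the probability of such a visit is at most
$$\frac{\mathbb P(U_\epsilon\in[a,a'])}{\mathbb P(U_\epsilon\le1)}\le\epsilon\,\nu([a,a'])+o(\epsilon).$$
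This is at most $\eta p$ for small $\epsilon$. Fix such an $\epsilon$. Then choose $\chi$ so close to the indicator of the test interval that the test is spoiled with probability at most $4^{-k}p$.

In an unspoiled test,
$$\widetilde U-a-r-3\le z\le\widetilde U-a-r$$
at all real times of the form $U_s$. Hence $|\sin\vartheta|\le1/\cosh k<1/2$ at those times. If the test is also successful, $z$ crosses $0$ during a flat period, and then $|\sin\vartheta|=1$.

Use $\lceil k/p\rceil$ trials in stage $k$. The probability that any test in any stage is spoiled is at most $\sum_{k\ge2}(k+1)4^{-k}<1/2$. The probability that stage $k$ has no success is at most $e^{-k}$. So there is an event $\Omega_1$ of probability at least $1/2$ on which $\sin\vartheta(U_s)\to0$, while $|\sin\vartheta(t)|=1$ at arbitrarily large $t$.

*The damping.* On $\Omega_1$, the ratio $|\xi_s|/|w(U_s)|$ tends to zero. This ratio depends only on $\vartheta$ and $\lambda$. Let $T_n$ be the Lebesgue measure of the set of $s$ on which it exceeds $2^{-n}$, so that $T_n<\infty$ on $\Omega_1$. Choose $\omega_n\in(0,2^{-n}]$ so small that $\sum\omega_nT_n<\infty$ a.s. on $\Omega_1$, and put
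$$\omega(y)=\sum_{n\geq1}\omega_n\min\big((y-2^{-n})^+,1\big).$$
The norm $|w|$ is nonincreasing. If $0<|w(0)|\le1$, then on $\Omega_1$
$$\int_0^\infty\omega(|\xi_s|)\,ds\le\sum\omega_nT_n<\infty,$$
so $|w(t)|$ has a positive limit. Since $|X|=|w|$ when $|\sin\vartheta|=1$, the solution does not tend to zero. This holds with probability at least $1/2$ from arbitrarily small initial values.

For $d>2$, add coordinates satisfying $dX_i=-\omega(|X|)X_i\,dE_t$, and add their squares to $V$. ∎

For a stable subordinator of index $\beta\in(0,1)$, $q$ is the constant $1-\beta/2$, so (I) fails. The last theorem gives what remains true.

**Theorem 3.3.** *Let $U$ be $\beta$-stable. Under Assumptions 2.1 and 2.2, in any dimension, almost surely on $\Omega_0$,*
$$\int_1^\infty\mathbf 1_{\{|X(t)|\ge\alpha\}}\frac{dt}t<\infty\quad\text{for all }\alpha>0.$$
*Conversely, let $w\geq0$ be measurable with $w(t)\to\infty$. There is a scalar linear equation satisfying both assumptions with $h=\infty$ such that, for every $x_0\ne0$, almost surely,*
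$$\int_1^\infty\mathbf 1_{\{|X(t)|\ge\alpha\}}\,w(t)\frac{dt}t=\infty\quad\text{for some }\alpha>0.$$

*Proof.* For $u\ge1$ let $G(s,u)=\int_1^u\mathbf 1_{\{|y_s(v)|\ge\alpha\}}\,dv/v$. Since $\nu(dv)=\beta\bar\nu(v)\,dv/v$,
$$\int G(s,u)\,\nu(du)=\beta^{-1}\nu\big(\{v\ge1:|y_s(v)|\ge\alpha\}\big).$$
By (2.1) and compensation, $\sum_sG(s,\Delta U_s)<\infty$ on $\Omega_0$. The first claim follows from (2.2) and $v=t-U_{s-}\le t$.

For the converse we use two classical facts [1]. The mean of the measure $dE_t$ is $t^{\beta-1}dt/\Gamma(\beta)$. By the overshoot law, the closed range of $U$ meets $[t,(1+\epsilon)t]$ with probability $O(\epsilon^{1-\beta})$.

Consequently, (3.5) holds for a function $\Phi(t)\le0$ of real time under the following condition. For large $t$, $\Phi(t)\le-ct^{1/3}$ outside a union of intervals whose relative lengths $\epsilon_n$ satisfy $\sum\epsilon_n^{1-\beta}<\infty$. Indeed, $dE_t$ charges only finitely many of these intervals, and the integral over their complement has finite mean.

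Choose $t_1\ge8$ and $t_{n+1}\ge8t_n$ with $w\ge2^n$ on $[t_n,\infty)$. Let $A=\bigcup_n[t_n,(1+2^{-n})t_n]$, and let $\Phi$ be the mollification of $-\operatorname{dist}(\cdot,A)$ at radius one. Enlarge the $n$th interval by $2^{-n}t_n\geq t_n^{2/3}$ on each side. Outside the enlarged intervals, $\operatorname{dist}(t,A)\geq t^{2/3}/3$, so the condition above holds. By Lemma 3.5, $|X|$ is a.s. bounded away from zero on $A$. Finally, $\int_Aw(t)\,dt/t=\infty$. ∎

## 4. Examples

The first example refutes the unrestricted criteria for all stable indices at once. The second applies the two tests to particular clocks.

**Example 4.1.** Let $U$ be $\beta$-stable, for any $\beta\in(0,1)$. Borrowing the oscillation in Perron's example [14], take
$$\Phi(t)=-(1+t)\sin^2\log(1+t),$$
which has bounded derivative. Consider
$$dX=\Phi'(t)X\,dt-e^{2\Phi(t)}X\,dE_t+e^{\Phi(t)}X\,dB_{E_t}.$$
The function $V=x^2e^{-2\Phi(t_1)}$ satisfies $V\ge x^2$, $L_1V=0$ and $L_2V=-x^2$. So the hypotheses of [16, Theorems 3.2 and 3.3] and [12, Theorems 3.5 and 3.6] hold.

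Put $t_n=e^{n\pi}-1$. Outside the intervals $|t-t_n|\le t_n^{2/3}$, we have $\Phi(t)\le-ct^{1/3}$ for large $t$. Thus (3.5) holds, as in the last proof. Since $\Phi(t_n)=0$, Lemma 3.5 shows that $X(t_n)$ converges a.s. to a nonzero limit whenever $x_0\ne0$. In particular, $X(t)$ does not even converge to zero in probability.

**Example 4.2.** Gamma and tempered stable subordinators satisfy $\bar\nu(a+1)\le e^{-\lambda}\bar\nu(a)$ for some $\lambda>0$. They are therefore admissible in every dimension. Some other tails are compared below.

| $\bar\nu(u)$ for large $u$ | admissible for $d=1$ | admissible for $d\ge2$ |
|---|---|---|
| $e^{-u^p}$, $p>0$ | always | if and only if $p\ge1$ |
| $u^{-p}$, $p>0$ | if and only if $p>2$ | never |
| $u^{-2}(\log u)^{-p}$, $p\geq0$ | if and only if $p\ge1$ | never |

In the last row, $q(R)\sim(1-p)/(2\log R)$ for $p<1$, and the integral in (I) diverges. For $p=1$ we have $q(R)\sim1/(2\log R\,\log\log R)$, and it converges. That subordinator is admissible in dimension one although its variance is infinite.
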